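# Solving the Bellman equation is harder than finding good policies in average-reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuynman, Degenne and Kaufmann introduced a stopping rule, modelled on value iteration, for identifying an $\varepsilon$-optimal policy in an average-reward Markov Decision Process (MDP) with $S$ states, $A$ actions and diameter $D$. They asked whether a good online sampling rule can make it stop after $SAD/\varepsilon^2$ steps. We show that none can. With the best sampling rule and the best bias vectors, its worst-case sample complexity is $S^2AD^3/\varepsilon^2$ up to logarithms, and $S^2ADH^2/\varepsilon^2$ when the optimal bias span is $H$. The main cause is that the rule produces an approximate solution of the Bellman equation. We prove that every algorithm which does so needs order $SAH^2/\varepsilon^2$ samples from a generative model and order $SADH^2/\varepsilon^2$ steps online. For small $\varepsilon$ both bounds are attained without prior knowledge, while a good policy costs only $SAH/\varepsilon^2$ in either setting. We also prove a computational barrier. On a class of MDPs with diameter $O(B)$, an optimized bias vector solves the Bellman equation from a number of samples nearly linear in $B$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves an exponent below 2.

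## 1 Introduction

An agent that learns to control a Markov Decision Process has to decide when it has seen enough data. When the dynamics are known and the objective is the long-run average reward, value iteration settles the analogous question with a classical test: it stops once the current vector nearly solves the Bellman equation. This paper measures the cost of that test when the dynamics must be learned.

Formally, an MDP has $S\ge2$ states and $A$ actions. Each pair $z=(s,a)$ has a known mean reward $r_z\in[0,1]$ and an unknown transition vector $p_z$. The gain of a policy is its asymptotic mean reward per step. All our MDPs are weakly communicating, so the optimal gain $g^\star$ does not depend on the initial state. A policy is $\varepsilon$-optimal if its gain is at least $g^\star-\varepsilon$ from every state.

An algorithm observes transitions up to a stopping time $\tau$, called its sample complexity. It is $(\varepsilon,\delta)$-PAC if the probability that it stops with a policy that is not $\varepsilon$-optimal is at most $\delta$. With a *generative model* it may query any pair at each step. In the *online* setting it follows a single trajectory and chooses only the actions.

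Tuynman, Degenne and Kaufmann [12] gave PAC algorithms that need no prior knowledge. Their leading terms are $SAD/\varepsilon^2$ with a generative model and $SAD^2/\varepsilon^2$ online. To remove the extra factor $D$, they proposed the Value Iteration (VI) stopping rule, which is correct for every sampling rule and every sequence of candidate bias vectors. They left two questions open. Is $SAD/\varepsilon^2$ achievable online? Can the VI rule achieve it? Wang [14] recently answered the first positively for small $\varepsilon$, with a different stopping rule. We settle the second.

**Contributions.** In Section 3 we prove lower bounds for every algorithm that approximately solves the Bellman equation, and larger ones for the VI rule. Online, the rule needs $\Omega(S^2AD^3/\varepsilon^2)$ steps, even if its sampling rule and bias vectors are designed with knowledge of the true MDP. In Section 4 we match the bounds for the VI rule up to logarithms in all parameters, and the general bounds up to an additive term. In Section 5 we study the suggestion of [12] to optimize the bias vector. This can save a polynomial factor in the diameter, but no efficient algorithm can realize the saving unless $\mathrm{NP}=\mathrm{RP}$. Complete proofs are in the appendices.

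## 2 Related work

We first fix the quantities in which the bounds are expressed. The diameter $D$ is the maximum, over states $s\ne s'$, of the least expected time needed to travel from $s$ to $s'$. The MDP is communicating if $D<\infty$, which we assume in the online setting. For $b\in\mathbb R^S$ let $\mathrm{sp}(b)=\max b-\min b$, and define the Bellman operator and the *residual* by

$$\mathcal Tb(s)=\max_a\,[r_{s,a}+p_{s,a}b],\qquad \mathrm{res}_{\mathcal M}(b)=\mathrm{sp}(\mathcal Tb-b).$$

The Bellman equation $\mathcal Tb^\star=b^\star+g^\star$ has a solution, which is unique up to a constant in unichain MDPs [9]. We write $H=\mathrm{sp}(b^\star)$, so that $H\le D$ [3]. In upper bounds $b^\star$ may be any solution, and $H$ stands for $\max(H,1)$. Evaluating $\mathcal Tb-b$ at a maximizer and at a minimizer of $b-b^\star$ gives

$$\min(\mathcal Tb-b)\le g^\star\le\max(\mathcal Tb-b).\tag{1}$$

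Throughout, $\varepsilon\in(0,1)$ and $\delta\le1/10$. The notation $\widetilde O$ hides constants and logarithms of $S,A,D,H,1/\varepsilon$ and $\log(1/\delta)$.

**The VI stopping rule.** Let $N_z^n$ and $\hat p_z^n$ be the count and the empirical transition vector of $z$ after $n$ steps. Following [12], set

$$x(N)=\log\frac{SA}{\delta}+(S-1)\log\Big(e\Big(1+\frac N{S-1}\Big)\Big),\qquad \mathcal C_z^n=\{q: N_z^n\,\mathrm{KL}(\hat p_z^n,q)\le x(N_z^n)\}.$$

The ball $\mathcal C_z^n$ is the whole simplex if $N^n_z=0$. The *width* of $b$ is

$$W_n(b)=\max_s\max_a\max_{q\in\mathcal C^n_{s,a}}[r_{s,a}+qb-b(s)]-\min_s\max_a\min_{q\in\mathcal C^n_{s,a}}[r_{s,a}+qb-b(s)].$$

Given data-dependent vectors $b_n$, the VI rule stops at the first $n$ with $W_n(b_n)\le\varepsilon$. Let $\mathcal E$ be the event that $p_z\in\mathcal C_z^n$ for all $z$ and $n$. It has probability at least $1-\delta$ by Lemma 6. Directly from the definitions,

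$$\mathrm{res}_{\mathcal M'}(b)\le W_n(b)\quad\text{whenever every transition vector of }\mathcal M'\text{ lies in its ball.}\tag{2}$$

*Table 1: Sample complexity bounds for fixed $\delta$.*

| Task | Generative model | Online |
|---|---|---|
| $\varepsilon$-optimal policy | $\widetilde\Theta(SAH/\varepsilon^2)$ [13, 16] | $\widetilde O(SAH/\varepsilon^2+SAD/\varepsilon+S^2AD)$ [14] |
| Residual $\varepsilon$, upper bound | $\widetilde O(SAH^2/\varepsilon^2)$ [8] | $\widetilde O(SADH^2/\varepsilon^2+S^2AD)$, Thm 4 |
| Residual $\varepsilon$, lower bound | $\Omega(SAH^2/\varepsilon^2)$, Thm 1 | $\Omega(SADH^2/\varepsilon^2)$, Thm 1 |
| Best use of the VI rule | $\widetilde\Theta(S^2AH^2/\varepsilon^2)$, Thms 2, 3 | $\widetilde\Theta(S^2ADH^2/\varepsilon^2)$, Thms 2, 3 |

The only earlier analysis of the VI rule that we know of is Theorem 9 of [12]. It assumes a generative model, a unichain MDP and small enough $\varepsilon$. It gives $\widetilde O(S^2A(H\vee\Gamma)^2/\varepsilon^2)$, where $\Gamma$ is a condition number involving all policies. The anchored iteration of Lee, Bravo and Cominetti [8] reaches residual $\varepsilon$ with $H$ times more samples than a good policy requires. Zurek and Chen [17] use it as a subroutine and recover the optimal rate for policies when $\varepsilon$ is small.

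Lower bounds for value estimation do not explain this factor $H$. In a discounted MDP with horizon $h$, accuracy $\eta$ costs $h^3/\eta^2$ samples per pair [2]. A residual $\varepsilon$ only guarantees $\eta=h\varepsilon$, so this route yields $h/\varepsilon^2$. Is the residual itself more expensive than the policy?

## 3 On the hardness of solving the Bellman equation

**Definition 1.** An algorithm is an *$(\varepsilon,\delta)$-solver* for a class of MDPs if, on each member $\mathcal M$, the probability that it stops and returns $\hat b$ with $\mathrm{res}_{\mathcal M}(\hat b)>\varepsilon$ is at most $\delta$. An algorithm *needs $m$ samples* on $\mathcal M$ if $\mathbb E[\tau]\ge m$ and every integer $T$ with $\mathbb P(\tau\le T)\ge9/10$ satisfies $T\ge m$.

By (2), any algorithm that uses the VI rule becomes a solver by returning $b_\tau$.

**Theorem 1.** *Let $S\ge4$, $A\ge2$, $H\ge1$, $D\ge4H+9\log_2S$ and $\varepsilon\le1/12$. Consider the class of MDPs with $S$ states, $A$ actions, optimal bias span $H$ and diameter at most $D$. It contains an MDP $\mathcal M_0$ with a state $o$ such that every $(\varepsilon,\delta)$-solver for the class needs*

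$$10^{-4}\,\frac{SAH^2}{\varepsilon^2}\log\frac1\delta\qquad\text{and}\qquad10^{-4}\,\frac{SADH^2}{\varepsilon^2}\log\frac1\delta$$

*samples on $\mathcal M_0$, respectively with a generative model and online from $o$.*

**Theorem 2.** *On the same MDP, the VI rule needs the amounts of Theorem 1 with $\log(1/\delta)$ replaced by $S+\log(1/\delta)$. This holds for every sampling rule and every sequence $(b_n)$, including those designed for $\mathcal M_0$.*

**Sketch of proof.** The states of $\mathcal M_0$ are $o,\oplus,\ominus$ and the nodes $1,\dots,S-3$ of a binary tree. Node $i$ has children $2i$ and $2i+1$ when these nodes exist.

| State | Reward | Transition |
|---|---|---|
| $o$ | $1/2$ | to the root with probability $4/D$, otherwise stay |
| internal node | $1/2$ | to a child selected by the action (each child can be selected) |
| leaf | $1/2$ | to $\oplus$ or $\ominus$ with probability $1/2$ each |
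| $\oplus$ | $1$ | to $o$ with probability $1/H$, otherwise stay |
| $\ominus$ | $0$ | to $o$ with probability $1/H$, otherwise stay |

A small residual forces $b(\oplus)-b(\ominus)\approx H$. Tilting one leaf action by $3\varepsilon/H$ then breaks the equation at that leaf. Each of the $\Omega(SA)$ leaf actions must therefore be sampled about $H^2/\varepsilon^2$ times, and online each sample costs $D/4$ steps. The routing tree and the change of measure are standard tools [4, 7]. The details are in Appendix A. ∎

Every policy is optimal in $\mathcal M_0$, and a tilt changes the optimal gain by only $O(\varepsilon/D)$. The gain weights an error by how often its state is visited, whereas the residual counts it in full.

Sharper confidence bounds could at best remove the extra factor $S$, since Theorem 1 applies to every solver. The theorem also covers action-value functions. Indeed, if $r_z+p_zb-Q(z)$ has span at most $\varepsilon$ for $b=\max_aQ(\cdot,a)$, then $\mathrm{res}(b)\le\varepsilon$. The factor $H^2$ in [8] is thus optimal for the residual.

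## 4 Near-optimal algorithms without prior knowledge

We use *balanced sampling*. With a generative model this means querying the pairs in turn. Online it means the following variant of GOSPRL [10].

> **Algorithm 1.** Start a new epoch at time $0$ and whenever a count reaches a power of two ($1,2,4,\dots$). At the start of an epoch:
> 1. Freeze the balls $\mathcal C_z$. Let $K$ be the least power of two larger than the smallest count. Call a pair *deficient* if its count is below $K$, and a state a *goal* if it has a deficient action.
> 2. Compute the least nonnegative $v$ such that $v=0$ on goals and $v(s)=1+\min_a\min_{q\in\mathcal C_{s,a}}qv$ elsewhere.
>
> During the epoch, play a deficient action at goals and a minimizing action elsewhere.

Lemma 3 shows that it collects $N$ samples from every pair in $\widetilde O(SAD(N+S+\log(1/\delta)))$ steps. A collector with a comparable start-up cost appears in [14].

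Our bias vectors come from a discounted problem whose horizon grows like the square root of the sample size, as in [15]. For a kernel $\hat p$ and $\beta\in(0,1)$, let $V[\hat p,\beta]$ be the solution of

$$V(s)=\max_a\,[r_{s,a}+(1-\beta)\hat p_{s,a}V].$$

Let $\beta_n=\max_z\sqrt{2x(N_z^n)/N_z^n}$. Set $b_n=(1-\beta_n)V[\hat p^n,\beta_n]$ if $\beta_n<1$, and $b_n=0$ otherwise.

**Theorem 3.** *With balanced sampling and these vectors, with probability at least $1-2\delta$, the VI rule stops after*

$$\widetilde O\Big(\frac{SAH^2}{\varepsilon^2}\Big(S+\log\frac1\delta\Big)\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{SADH^2}{\varepsilon^2}\Big(S+\log\frac1\delta\Big)\Big)$$

*samples, respectively with a generative model and online.*

This matches Theorem 2 over its whole range of parameters. It also removes $\Gamma$, the unichain assumption and the restriction on $\varepsilon$ from Theorem 9 of [12]. For $D\ge18\log_2S$ we may take $H=D/8$ in Theorem 2. Hence, for fixed $\delta$, the best worst-case online complexity of the VI rule over MDPs of diameter at most $D$ is $\widetilde\Theta(S^2AD^3/\varepsilon^2)$.

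A different test removes the extra factor $S$.

> **Algorithm 2.** Run balanced sampling. For $N=1,2,\dots$, wait until every pair has $N$ samples, and form $\hat p$ from the first $N$ samples of each pair. Let $\beta=\sqrt{2\log(4SAN^3/\delta)/N}$. If $\beta<1$ and $V=V[\hat p,\beta]$ satisfies $2\beta\,\mathrm{sp}(V)+6\beta\le\varepsilon$, return $(1-\beta)V$.

**Theorem 4.** *Algorithm 2 is an $(\varepsilon,\delta)$-solver. With probability at least $1-3\delta$, it stops after*

$$\widetilde O\Big(\frac{SAH^2}{\varepsilon^2}\log\frac1\delta\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{SADH^2}{\varepsilon^2}\log\frac1\delta+S^2AD\Big)$$

*samples, respectively with a generative model and online.*

The first rate is already known from [8]. The second matches Theorem 1 whenever $\varepsilon\le H/\sqrt S$.

## 5 On the hardness of choosing the bias vector

The VI rule might still be fast on favourable MDPs if $b_n$ is well chosen. The authors of [12] suggest the *greedy* vector $b_n\in\arg\min_bW_n(b)$ and leave its computation open. The choice matters when the Bellman equation has many solutions, because a solution with small one-step variances is cheaper to verify.

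**Definition 2.** For $B\ge1$, let $\mathcal V_B$ be the class of MDPs of diameter at most $10B$ whose Bellman equation has a solution $b^\circ$ with $\mathrm{sp}(b^\circ)\le B$ and $\mathrm{Var}_{p_z}(b^\circ)\le B$ for all $z$.

On this class, Algorithm 2 runs in polynomial time. Its dependence on $B$ is $B^2$ with a generative model and $B^3$ online.

**Theorem 5.** *Let $j=1$ with a generative model and $j=2$ online.*

1. *On $\mathcal V_B$, the VI rule with balanced sampling and greedy vectors stops after $\widetilde O\big(SAB^j(S+\log(1/\delta))/\varepsilon^2\big)$ samples, with probability at least $1-2\delta$.*
2. *Let $c,k>0$. Suppose that a randomized algorithm, given $B$, does the following on every MDP in $\mathcal V_B$ with probability at least $3/4$: it runs in time $\mathrm{poly}(S,A,B)$, uses at most $(SA)^kB^{j+1-c}$ samples, and returns a vector with residual at most $1/10$. Then $\mathrm{NP}=\mathrm{RP}$.*
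3. *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(S,A,n)$ finds a vector whose width is within a factor $\mathrm{poly}(S,A)$ of $\min_bW_n(b)$.*

**Sketch of proof.** From a 3-CNF formula we build two MDPs whose transition probabilities differ by at most $1/B$. A satisfying assignment gives a low-variance vector that solves both Bellman equations exactly. Conversely, a vector that nearly solves both equations encodes a satisfying assignment. An algorithm with few samples cannot tell the two MDPs apart, so with constant probability its output works for both. The details are in Appendix C. ∎

Reductions from satisfiability are known to give statistical–computational gaps for reinforcement learning with linear function approximation [6]. Here the MDP is tabular, and each of the two Bellman equations is easy to solve on its own.

**Remark 1.** In [12] it is also suggested to combine the greedy vector with the optimistic action, which maximizes $r_{s,a}+\max_{q\in\mathcal C^n_{s,a}}qb_n$. This algorithm may never stop. Take two states and start in state 1, which offers a self-loop with reward 1 and a move to state 2 with reward 0. State 2 returns to state 1 with reward 0. As long as only the loop has been played, $W_n(b)\ge1+b(2)-\min b$ and $W_n(0)=1$. Every greedy vector therefore has $b(2)\le b(1)$, and the loop is the unique optimistic action. The width remains 1 forever.

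## 6 Conclusion and perspective

We determined how far the VI stopping rule can be improved through its sampling rule and its bias vectors. Its best worst-case online complexity is cubic in the diameter, and every algorithm that returns an approximate solution of the Bellman equation shares this dependence. Optimizing the bias vector helps on some MDPs but is intractable.

A rule that reaches the optimal rate for policies must therefore be able to stop before any vector is known to have a small residual. The test of [14], which uses one vector to bound $g^\star$ from above and another to bound the gain of its policy from below, is of this kind. We have not optimized the additive term $S^2AD$ in Theorem 4, and we do not claim that the online bound of that theorem is tight when $\varepsilon>H/\sqrt S$.

## A Proofs of Theorems 1 and 2

In all the appendices we use the usual representation of the data. An independent i.i.d. sequence with law $p_z$ is drawn in advance for each pair $z$, and the $i$-th visit to $z$ reveals its $i$-th term.

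### A.1 The hard instances

Let $Z$ be the set of pairs whose state is a leaf. There are $\lceil(S-3)/2\rceil\ge S/5$ leaves, so $|Z|\ge SA/5$. Put $\alpha=3\varepsilon/H\le1/4$. For $z\in Z$, obtain $\mathcal M_z$ from $\mathcal M_0$ by replacing, at $z$ only, the law $p=(\frac12,\frac12)$ on $(\oplus,\ominus)$ with $q=(\frac12+\alpha,\frac12-\alpha)$. For any $\alpha\le1/4$,

$$\kappa:=\mathrm{KL}(p,q)=-\tfrac12\log(1-4\alpha^2)\le\tfrac83\alpha^2.\tag{3}$$

Here this gives $\kappa\le24\varepsilon^2/H^2$.

**Lemma 1.** *The MDPs $\mathcal M_0$ and $\mathcal M_z$ are unichain, with diameter at most $D$ and optimal bias span $H$.*

*Proof.* Every policy returns to $o$, so the MDPs are unichain. Let $d$ be the depth of the tree. Then $d+1\le\frac32\log_2S$ and $d\le D/4$.

Any state reaches $o$ in expected time at most $H+d+1$. From $o$, a given node is reached in expected time at most $D/4+d$. Using a leaf pair other than $z$, a given state among $\oplus,\ominus$ is reached in two attempts on average, hence in expected time at most $2(D/4+d+1)+H$. The diameter is thus at most $D/2+2H+3(d+1)\le D$.

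In $\mathcal M_0$, the Bellman equation is solved by $g^\star=1/2$, $b^\star(\oplus)=H/2$, $b^\star(\ominus)=-H/2$ and $b^\star=0$ elsewhere.

In $\mathcal M_z$, write $g^\star=1/2+\zeta$. Between two entries into $o$, the expected time is at least $D/4+1+H$, and the expected sum of $r-1/2$ lies in $[0,\alpha H]$. Hence $0\le\zeta\le\alpha H/(D/4+1+H)$. With $b^\star(o)=0$, the Bellman equation gives

$$b^\star(\oplus)=H(\tfrac12-\zeta)\ge H/4,\qquad b^\star(\ominus)=-H(\tfrac12+\zeta).$$

Going up the tree, it gives values in $[-(H+1+d)\zeta,\ \alpha H]\subseteq[-H/4,H/4]$. The span is therefore $b^\star(\oplus)-b^\star(\ominus)=H$. ∎

**Lemma 2.** *If $\mathrm{res}_{\mathcal M_0}(b)\le\varepsilon$, then $\mathrm{res}_{\mathcal M_z}(b)>\varepsilon$ for every $z\in Z$.*

*Proof.* Let $e$ and $e'$ denote $\mathcal Tb-b$ in $\mathcal M_0$ and $\mathcal M_z$, and let $G=b(\oplus)-b(\ominus)$. Since $e(\oplus)-e(\ominus)=1-G/H$, we have $G\ge(1-\varepsilon)H$. Let $\ell$ be the state of $z$. All actions at $\ell$ coincide in $\mathcal M_0$, so $e'(\ell)=e(\ell)+\alpha G$. Also $e'(\oplus)=e(\oplus)$. Thus

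$$e'(\ell)-e'(\oplus)\ge\alpha G-\varepsilon\ge3\varepsilon(1-\varepsilon)-\varepsilon>\varepsilon.\qquad∎$$

### A.2 From counts to sample complexity

Write $\mathbb P_0$ and $\mathbb E_0$ for probabilities and expectations under $\mathcal M_0$. Fix an integer $T$ with $\mathbb P_0(\tau\le T)\ge9/10$. If there is none, then $\mathbb E_0[\tau]=\infty$ and there is nothing to prove. Let $\sigma=\min(\tau,T)$. It suffices to bound $\mathbb E_0[\sigma]$ from below.

With a generative model, $\mathbb E_0[\sigma]\ge\sum_{z\in Z}\mathbb E_0[N_z^\sigma]$. Online, each step taken at a leaf is preceded by its own transition from $o$ to the root. At each step such a transition has conditional probability at most $4/D$. Therefore

$$\mathbb E_0[\sigma]\ge\frac D4\sum_{z\in Z}\mathbb E_0[N_z^\sigma].$$

Since $|Z|\ge SA/5$ and $4\cdot5\cdot384<10^4$, both theorems follow once we show, for every $z\in Z$,

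$$\mathbb E_0[N_z^\sigma]\ge\frac{H^2}{384\,\varepsilon^2}\,L,\tag{4}$$

with $L=\log(1/\delta)$ for Theorem 1 and $L=S+\log(1/\delta)$ for Theorem 2.

### A.3 Proof of Theorem 1

Let $F=\{\tau\le T,\ \mathrm{res}_{\mathcal M_0}(\hat b)\le\varepsilon\}$. Correctness on $\mathcal M_0$ gives $\mathbb P_0(F)\ge9/10-\delta\ge4/5$. By Lemma 1 the algorithm is also correct on $\mathcal M_z$. By Lemma 2, $F$ therefore has probability at most $\delta$ under $\mathcal M_z$. Lemma 7 yields

$$\kappa\,\mathbb E_0[N_z^\sigma]\ge\tfrac45\log(1/\delta)-\log2\ge\tfrac13\log(1/\delta),$$

and (4) follows from (3). ∎

### A.4 Proof of Theorem 2

On $\mathcal E\cap\{\tau\le T\}$, inequality (2) gives $\mathrm{res}_{\mathcal M_0}(b_\tau)\le\varepsilon$. By Lemma 2 and (2) again, some transition vector of $\mathcal M_z$ lies outside its ball. It can only be $q$.

Let $X_1,X_2,\dots$ be the sequence attached to $z$, and let $\hat p_N$ be the empirical law of its first $N$ terms. Put $\Lambda_N=\sum_{i\le N}\log(p(X_i)/q(X_i))$. On the event above, $N=N_z^\sigma$ satisfies

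$$x(N)<N\,\mathrm{KL}(\hat p_N,q)=N\,\mathrm{KL}(\hat p_N,p)+\Lambda_N.\tag{5}$$

Set $y=S-2+\log(1/\delta)\ge L/2$. We use two further events.

First, by Lemma 6 on two points, with probability at least $7/8$, for all $N$,

$$N\,\mathrm{KL}(\hat p_N,p)\le\log8+1+\log(1+N)\le x(N)-y.$$

The last step uses $SA\ge8$ and $(1+N/(S-1))^{S-1}\ge1+N$.

Second, $e^{\Lambda_N}$ is a submartingale with mean $(1-4\alpha^2)^{-N}=e^{2\kappa N}$. By Doob's inequality, the probability that $\Lambda_N>y$ for some $N\le y/(4\kappa)$ is at most $e^{-y/2}\le1/8$.

Combining these with (5), we get $N_z^\sigma>y/(4\kappa)$ with probability at least $9/10-\delta-1/4\ge1/2$. Hence $\mathbb E_0[N_z^\sigma]\ge L/(16\kappa)$, which gives (4). ∎

## B Complements for Section 4

### B.1 Collecting samples online

The vector $v$ of Algorithm 1 is the increasing limit of value iteration started from $0$. It is finite because every ball contains a law with full support. If the frozen balls contain the true transitions, every iterate is at most the true optimal time to reach a goal. In that case $0\le v\le D$.

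**Lemma 3.** *With probability at least $1-2\delta$, the event $\mathcal E$ holds and Algorithm 1 satisfies the following for all integers $N,T\ge1$. If*

$$T>6SADN+160\,SAD\,x(T)(1+\log T),$$

*then every pair has at least $N$ samples after $T$ steps.*

*Proof.* We control variances through the square of $v$, as is usual for shortest path problems [11]. Call a step a *travel step* if its state is not a goal. Consider a travel step at $(s,a)$ in an epoch whose balls contain the true transitions.

Write $p=p_{s,a}$ and $\nu=\mathrm{Var}_p(v)$. Let $\rho=x(m)/\max(1,m)$, where $m$ is the count of $(s,a)$ at the start of the epoch. Some $q\in\mathcal C_{s,a}$ satisfies $qv=v(s)-1$. By Lemma 8,

$$pv-v(s)\le-1+4\sqrt{\rho\nu}+4\rho D\le-1+\frac{\nu}{8D}+36\rho D.$$

Let $u=v-v^2/(4D)$, entrywise. It takes values in $[0,D]$ and is a 1-Lipschitz function of $v$, so $\mathrm{Var}_p(u)\le\nu$. Moreover,

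$$pu-u(s)=\Big(1-\frac{pv+v(s)}{4D}\Big)(pv-v(s))-\frac{\nu}{4D}\le-\frac12+36\rho D-\frac{\nu}{8D},$$

because the first factor lies in $[1/2,1]$.

Let $s'$ be the next state and $\Delta=u(s')-u(s)$. Apply $e^w\le1+w+w^2$, valid for $w\le1$, to $w=(u(s')-pu)/(8D)$. This gives

$$\mathbb E\Big[\exp\Big(\frac{\Delta+1/2-36\rho D}{8D}\Big)\,\Big|\,\text{past}\Big]\le1.$$

The product of these exponentials over such steps is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-2\delta$, the event $\mathcal E$ holds and, for all $T$,

$$\sum_{\text{travel steps }t\le T}\big(\Delta_t+\tfrac12-36\rho_tD\big)\le8D\log(1/\delta).\tag{6}$$

Work on this event, and suppose that some count is below $N$ after $T$ steps. Let $R=2SA(1+\log T)\ge4$. We have three bounds.

- Up to time $T$ we have $K\le2N$. Each goal step plays a pair whose count is below $K$, so there are at most $2SAN$ goal steps.
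- There are at most $1+SA(1+\log_2T)\le R$ epochs. Within an epoch the increments of $u$ sum to at least $-D$, and a goal step has increment at most $D$. Hence the sum of $\Delta_t$ over travel steps is at least $-DR-2SADN$.
- If the $i$-th visit to a pair falls in an epoch that began with count $m$, then $i\le2\max(1,m)$. Hence $\sum_t\rho_t\le x(T)\sum_z\sum_{i\le T}2/i\le x(T)R$.

Insert these bounds in (6) and add the goal steps. Since $x(T)\ge\max(1,\log(1/\delta))$,

$$T\le2SAN+4SADN+72Dx(T)R+2DR+16D\log(1/\delta)\le6SADN+80Dx(T)R.$$

This is the contrapositive of the claim. ∎

### B.2 Discounted values as bias vectors

**Lemma 4.** *Let $V=V[\hat p,\beta]$ and $b=(1-\beta)V$, and let $\widehat{\mathcal T}$ be the Bellman operator of $\hat p$. Then $\widehat{\mathcal T}b-b=\beta V$. If $|(\hat p_z-p_z)b^\star|\le\beta H/2$ for all $z$, then also $\mathrm{sp}(V)\le3H$.*

*Proof.* The equation defining $V$ reads $V=\widehat{\mathcal T}b$, which gives the first claim.

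For the second, normalize $b^\star$ so that $\|b^\star\|_\infty\le H/2$. Then $|(1-\beta)\hat p_zb^\star-p_zb^\star|\le\beta H$ for all $z$. Let $\Phi(w)=\widehat{\mathcal T}((1-\beta)w)$ and $w^\star=b^\star+g^\star/\beta$. The Bellman equation gives $\|\Phi(w^\star)-w^\star\|_\infty\le\beta H$. Since $\Phi$ is a $(1-\beta)$-contraction with fixed point $V$, we get $\|V-w^\star\|_\infty\le H$. Thus $\mathrm{sp}(V)\le3H$. ∎

### B.3 Proof of Theorem 3

Suppose that $\mathcal E$ holds and $\beta_n<1$. By Pinsker's inequality, every $q\in\mathcal C_z^n$ satisfies $\|q-\hat p_z^n\|_1\le\beta_n$. Hence $|(q-\hat p_z^n)w|\le\beta_n\mathrm{sp}(w)/2$ for all $w$. Taking $q=p_z$ and $w=b^\star$ verifies the hypothesis of Lemma 4. Taking $w=b_n$ then gives

$$W_n(b_n)\le\mathrm{sp}(\widehat{\mathcal T}b_n-b_n)+\beta_n\mathrm{sp}(b_n)\le6\beta_nH.$$

The ratio $x(N)/N$ is decreasing, because $x$ is concave and $x(0)>0$. The rule has therefore stopped once every count reaches the least $N$ with $N\ge72H^2x(N)/\varepsilon^2$. This $N$ is $\widetilde O(H^2(S+\log(1/\delta))/\varepsilon^2)$. A generative model reaches it after $SAN$ queries, and Lemma 3 gives the online bound. ∎

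### B.4 Proof of Theorem 4

We use the absorbing-state construction of [1]. Fix $N$ with $\beta<1$, which implies $N>4$. For a state $s$ and a real $\theta$, consider the operator that agrees with $\Phi$ outside $s$ and takes the value $\theta$ at $s$. Let $V^{s,\theta}$ be its fixed point. It is independent of the samples drawn from $s$. By contraction,

$$V^{s,V(s)}=V,\qquad\|V^{s,\theta}-V^{s,\theta'}\|_\infty\le|\theta-\theta'|.$$

For each $z=(s,a)$, apply Hoeffding's inequality to $w=b^\star$, and to $w=V^{s,\theta}$ for every multiple $\theta$ of $\beta$ in $[0,1/\beta]$. There are at most $2+\beta^{-2}\le N$ such vectors. Each violates

$$|(\hat p_z-p_z)w|\le\beta\,\mathrm{sp}(w)/2$$

with probability at most $2e^{-N\beta^2/2}=\delta/(2SAN^3)$. By a union bound over $w$, $z$ and $N$, all these inequalities hold with probability at least $1-\delta$. We work on this event.

Since $V(s)\in[0,1/\beta]$, one of the vectors $V^{s,\theta}$ is within $\beta$ of $V$ in sup norm. Therefore

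$$|(\hat p_z-p_z)V|\le\tfrac\beta2(\mathrm{sp}(V)+2\beta)+2\beta\le\tfrac\beta2\mathrm{sp}(V)+3\beta.$$

With the first claim of Lemma 4, this gives $\mathrm{res}((1-\beta)V)\le2\beta\,\mathrm{sp}(V)+6\beta$. The algorithm is thus a solver.

By the second claim, it stops as soon as $6\beta(H+1)\le\varepsilon$. This holds for some $N=\widetilde O(H^2\log(1/\delta)/\varepsilon^2)$. We conclude as in Theorem 3. ∎

## C Proof of Theorem 5

### C.1 The greedy vector

A minimizer of $W_n$ exists. Indeed, $W_n$ is continuous and invariant under adding constants. The balls contain a kernel whose entries are all at least some $\eta>0$, so (2) gives $W_n(b)\ge\eta\,\mathrm{sp}(b)-1$.

Suppose that $\mathcal E$ holds and all counts are at least $N\ge1$, and let $\rho=x(N)/N$. Since $\mathcal Tb^\circ-b^\circ$ is constant, Lemma 8 gives

$$\min_bW_n(b)\le W_n(b^\circ)\le8\sqrt{\rho B}+8\rho B.\tag{7}$$

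This is at most $\varepsilon$ when $\rho\le\varepsilon^2/(256B)$, which holds for some $N=\widetilde O(B(S+\log(1/\delta))/\varepsilon^2)$. Part 1 follows, using Lemma 3 with $D\le10B$ in the online case.

### C.2 The reduction

Let $\varphi$ be a nonempty 3-CNF formula and $B\ge16$ a power of two. For $\xi\in\{0,1/B\}$ we define an MDP $\mathcal M^\xi$. Its states are $o$, $\oplus$, one state for each of the two literals of every variable, and two states $C$ and $t_C$ for each clause $C$. Any probability not listed below goes to a self-loop.

| State | Actions | Reward | Transition |
|---|---|---|---|
| $o$ | one per variable | $1/2$ | to each of its two literals with probability $1/(2B)$ |
| $o$ | one per clause $C$ | $0$ | to $t_C$ with probability $1/B$ |
| $t_C$ | one | $1/2$ | to $\oplus$ with probability $\frac12+\xi$, to $C$ with probability $\frac12-\xi$ |
| $C$ | one per literal of $C$ | $1/2$ | to that literal |
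| literal | stay | $1/2$ | self-loop |
| literal | leave | $0$ | to $o$ with probability $1/B$ |
| $\oplus$ | one | $1$ | to $o$ with probability $1/B$ |

We duplicate actions so that all states have the same number of them. Both $S$ and $A$ are at most linear in the size of $\varphi$ and do not depend on $B$.

**Lemma 5.** *Suppose that $\varphi$ is satisfiable. Then $\mathcal M^0$ and $\mathcal M^{1/B}$ belong to $\mathcal V_B$. Moreover, a satisfying assignment can be computed in polynomial time from any $b$ with residual at most $1/10$ in both MDPs.*

*Proof.* Any state reaches $o$ in expected time at most $B+2$. For any target, some excursion from $o$ has expected length at most $2B+2$ and visits the target with probability at least $1/4$. By Wald's identity, the diameter is at most $B+2+4(2B+2)\le10B$.

Fix a satisfying assignment. Let $b^\circ$ equal $0$ at $o$, $-B/2$ at false literals and $B/2$ everywhere else. For every pair, the table gives $r_{s,a}+p_{s,a}b^\circ-b^\circ(s)\le1/2$. Equality holds for some action in every state; at a clause, it holds for the move to a true literal. Thus $b^\circ$ solves the Bellman equation with $g^\star=1/2$, for both values of $\xi$.

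The span of $b^\circ$ is $B$. Its one-step variance is zero at $t_C$ and for deterministic actions. Every other action changes $b^\circ$ by $\pm B/2$ with total probability $1/B$, so its variance is at most $B/4$. This proves the first claim.

Now let $b$ have residual at most $1/10$ in both MDPs, and normalize $b(o)=0$. By (1), all entries of $\mathcal Tb-b$ lie in $[0.4,0.6]$ in both MDPs. We use this at four kinds of states.

- At $\oplus$, we have $1-b(\oplus)/B\le0.6$, so $b(\oplus)\ge0.4B$.
- At $t_C$, the entries for the two MDPs differ by $(b(\oplus)-b(C))/B$. This is at most $0.2$, so $b(C)\ge0.2B$.
- At $C$, some literal $\ell$ of $C$ satisfies $b(\ell)\ge b(C)-0.1>0.1B$.
- At $o$, any two opposite literals satisfy $b(\ell)+b(\bar\ell)\le0.2B$.

The set $\{\ell:b(\ell)>0.1B\}$ therefore meets every clause and contains no two opposite literals. Any assignment that makes these literals true satisfies $\varphi$. ∎

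### C.3 Proof of parts 2 and 3

Given $\varphi$, let $B\ge16$ be the least power of two with $B^c\ge12(SA)^k$. It is polynomial in the size of $\varphi$, and the sample budget of the algorithm is at most $B^{j+1}/12$.

Simulate the algorithm on $\mathcal M^0$, starting from $o$ in the online case. All transition probabilities are dyadic, so the simulation is exact. Abort if the time or sample budget is exceeded. Otherwise, extract an assignment from the output as in Lemma 5, and accept if it satisfies $\varphi$. This procedure runs in polynomial time and never accepts an unsatisfiable formula.

Suppose that $\varphi$ is satisfiable. The two MDPs differ only at the states $t_C$, and the expected number of samples taken there is at most $B^2/12$. With a generative model this is the budget itself. Online, it holds because each step enters one of these states with conditional probability at most $1/B$.

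By Lemma 7 and (3) with $\alpha=1/B$, the divergence between the laws of the run on $\mathcal M^0$ and on $\mathcal M^{1/B}$ is at most $2/9$. By Pinsker's inequality, their total variation distance is at most $1/3$. The simulated output therefore has residual at most $1/10$ in both MDPs with probability at least

$$\tfrac34+\big(\tfrac34-\tfrac13\big)-1=\tfrac16.$$

In that case the procedure accepts, by Lemma 5. Four independent repetitions place 3-SAT in RP, which proves part 2.

For part 3, suppose that the approximation factor is $(SA)^k$. Take $\delta=1/10$ and use a generative model on an MDP in $\mathcal V_B$. By (7), on $\mathcal E$ the minimal width is at most $(SA)^{-k}/10$ after $\mathrm{poly}(S,A)\cdot B\log(2B)$ samples. The approximate minimizer then has width at most $1/10$, hence residual at most $1/10$ by (2). Part 2 with $c=1/2$ gives $\mathrm{NP}=\mathrm{RP}$. ∎

## D Auxiliary results

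The first two lemmas are quoted from the literature.

**Lemma 6** ([5], Proposition 1; see also [12], Lemma 5). *Let $\hat p_N$ be the empirical law of $N$ i.i.d. samples from a law $p$ on $k\ge2$ points. For $\eta\in(0,1)$, with probability at least $1-\eta$, for all $N\ge1$,*

$$N\,\mathrm{KL}(\hat p_N,p)\le\log(1/\eta)+(k-1)\log\big(e(1+N/(k-1))\big).$$

**Lemma 7** ([7], Lemma 1; see [4] for MDPs). *Run the same algorithm on two MDPs with the same rewards and with kernels $p$ and $p'$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the run up to a bounded stopping time $\sigma$. For every event $F$ determined by that run,*

$$\sum_z\mathbb E[N_z^\sigma]\,\mathrm{KL}(p_z,p'_z)=\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log2.$$

The last lemma is a standard estimate based on the Hellinger distance.

**Lemma 8.** *Let $p,q\in\mathcal C_z^n$ and $\rho=x(N_z^n)/\max(1,N_z^n)$. For every vector $v$,*

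$$|(q-p)v|\le4\sqrt{\rho\,\mathrm{Var}_p(v)}+4\rho\,\mathrm{sp}(v).$$

*Proof.* Let $h=\sqrt q-\sqrt p$, entrywise. If $N_z^n\ge1$, the inequality $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu,\mu')$ and the triangle inequality give $\|h\|_2^2\le4\rho$. If $N_z^n=0$, then $\rho\ge1$ and $\|h\|_2^2\le2\le4\rho$.

Now $q-p=2h\sqrt p+h^2$. Take the inner product with $v-pv$. By Cauchy–Schwarz, the first term contributes at most $2\|h\|_2\sqrt{\mathrm{Var}_p(v)}$ in absolute value. The second contributes at most $\|h\|_2^2\,\mathrm{sp}(v)$. ∎
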